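# The Gilbert–Steiner problem as a harmonic map problem with prescribed singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether $(\mathbb S^{d-1})^{n-1}$ carries a smooth Riemannian metric for which the least $(d-1)$-Dirichlet energy of maps with singularities at $n$ points of $\mathbb R^d$, and with a fixed value at infinity, is the Gilbert–Steiner cost of those points, wherever they lie. We prove that it does if and only if $d\ge3$ or $n=2$. No calibration is assumed. For $d\ge3$ we also realize every norm on $\mathbb Z^k$ in an exact Brezis–Coron–Lieb formula. For instance, a single complete metric on $\mathbb S^2\times\mathbb R^3$ turns all Steiner problems in $\mathbb R^3$ into harmonic map problems.

## 1. Introduction

Brezis, Coron and Lieb [7] computed the least $(d-1)$-energy of a map $\mathbb R^d\to\mathbb S^{d-1}$ with point singularities of assigned degrees. Up to a dimensional constant, it is the Monge–Kantorovich cost of transporting the positive singularities to the negative ones. Almgren, Browder and Lieb [2] later derived this from the coarea formula. Baldo, Le, Massaccesi and Orlandi [4] obtained a counterpart for branched transport, by passing to a product of spheres and replacing the Dirichlet integrand with a different one. In this paper we ask whether one can keep the Dirichlet integral and change only the Riemannian metric of the target.

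We first recall the transport problem. Fix distinct points $P_1,\dots,P_n\in\mathbb R^d$ and $\alpha\in[0,1]$. Given curves $\lambda_i$ from $P_i$ to $P_n$, let $L$ be their union and let $\theta(x)$ be the number of curves through $x$. One looks for

$$\inf I_\alpha,\qquad I_\alpha(L)=\int_L\theta^\alpha\,d\mathcal H^1. \tag{I}$$

This is the Steiner problem for $\alpha=0$, the Gilbert–Steiner problem for $0<\alpha<1$, and a Monge–Kantorovich problem for $\alpha=1$. Marchese and Massaccesi [16, 17] showed that it is equivalent to

$$\inf\{\mathbb M(T):\partial T=\mu_P\},\qquad \mu_P=\sum_{i=1}^{n-1}e_i(\delta_{P_i}-\delta_{P_n}). \tag{M}$$

Here $T$ is a rectifiable 1-current with coefficients in $\mathbb Z^{n-1}$, and its mass is computed with the $\ell^{1/\alpha}$ norm, denoted by $\|\cdot\|_\alpha$.

The main theorem of [4] identifies this number with the infimum of certain energies of maps $u=(u_1,\dots,u_{n-1})$, provided that a minimizer of (M) admits a calibration. For $\alpha<1$ the model energy in [4] has a discontinuous density, which drops where the pre-Jacobians of two components coincide. The calibration is needed because the energy is bounded below through currents with real coefficients. Such currents can be strictly cheaper than every tree, as Bonafini and Oudet [6] showed for the regular pentagon. For maps into flat tori, Canevari and Le [8] proved that the least $W^{1,1}$ energy, in a suitable norm, is exactly the least mass with real coefficients.

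Connections with integer coefficients do occur in the study of approximation by smooth maps [9, 12], and so does branched transport [5, 14]. In that setting the approximating maps converge weakly to a given map, and connections measure the defect of convergence. In the problem of [7] the competitors are free to spread out, and one has to prove that they gain nothing by doing so.

Let $g$ be a smooth Riemannian metric on $N=(\mathbb S^{d-1})^{n-1}$, and set

$$\mathbb D_g(u)=c_p\int_{\mathbb R^d}|\nabla u|_g^{p}\,dx,\qquad p=d-1,\qquad c_p=\frac{1}{p^{p/2}\,|\mathbb S^p|},$$

where $|\nabla u|_g^2=\sum_m g_u(\partial_mu,\partial_mu)$. As in [4], let $H_i$ consist of the maps in $W^{1,p}_{\rm loc}(\mathbb R^d;\mathbb S^p)$ that are constant outside some ball and have distributional Jacobian $\frac{|\mathbb S^p|}{d}(\delta_{P_i}-\delta_{P_n})$. We fix a point $q\in N$ and consider

$$\inf\{\mathbb D_g(u):\ u\in H_1\times\dots\times H_{n-1},\ u=q\text{ outside some ball}\}. \tag{D}$$

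Our main result is the following.

**Theorem 1.** *Let $d,n\ge2$ and $\alpha\in[0,1]$. There is a smooth Riemannian metric $g$ on $(\mathbb S^{d-1})^{n-1}$ such that*

$$\inf\mathbb D_g=\inf I_\alpha\quad\text{for all distinct }P_1,\dots,P_n\in\mathbb R^d \tag{1}$$

*if and only if $d\ge3$ or $n=2$. If $d\ge3$ and $n\ge4$, the metric can be chosen conformal to the product metric.*

The maps also determine the network.

**Corollary 2.** *Let $d\ge3$, let $g$ be the metric constructed for Theorem 1, and suppose that (M) has a unique minimizer $T$. For every minimizing sequence $(u_m)$ of (D), the measures $c_p|\nabla u_m|_g^p\,dx$ converge weakly-$*$ to the mass measure $\|T\|$.*

With one more factor in the target, we can treat all norms and all boundary data. In the next statement, $\mathbf S(u)$ is the vector of normalized Jacobians of the first $k$ components of $u$, and $L_\psi(\mu)$ is the least $\psi$-cost of a network with boundary $\mu$. Both are defined in Section 2.

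**Theorem 3.** *Let $d\ge3$ and let $\psi$ be any norm on the group $\mathbb Z^k$. There is a smooth complete metric $g$ on $(\mathbb S^{d-1})^k\times\mathbb R^d$ such that*

$$\inf\{\mathbb D_g(u):\ u\text{ admissible},\ \mathbf S(u)=\mu\}=L_\psi(\mu)$$

*for every finitely supported $\mathbb Z^k$-valued measure $\mu$ of total charge zero. If $\psi$ is finitely generated, the same holds for a metric on the closed manifold $(\mathbb S^{d-1})^k\times\mathbb S^d$. If $d=3$, such metrics exist in every conformal class.*

Take $d=3$, $k=1$ and $\psi(m)=|m|^\alpha$ for $m\ne0$. Then one metric on $\mathbb S^2\times\mathbb R^3$ computes the branched transport cost between arbitrary finite families of sources and sinks with integer masses.

**Remark 4.** Making a metric large away from chosen cycles is an idea of Hedlund [15]. It was developed by Babenko and Balacheff [3] for stable norms, and by Zhang [18] for cycles of higher dimension. Our gluing of closed forms and our conformal factor follow [18]. These works control mass with real coefficients, which by [6] cannot give (1). The additional ingredient here is a rounding argument. It produces an integer network, with no loss near the chosen spheres and with the loss of a bounded factor elsewhere. The metric is then chosen to pay for that factor.

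**Remark 5.** Fixing $q$ has no effect on the model energies of [4], which are invariant under rotations of each factor. For $d\ge3$ it has no effect on our metrics either. It is used in the proof of nonexistence for $d=2$, and we make no claim about the planar problem with a free value at infinity.

Section 2 collects the facts on networks and Jacobians that we need. In Section 3 we construct the metrics, and in Section 4 we prove two lemmas on the planar case. The main results are proved in Section 5.

## 2. Preliminaries and notations

### 2.1. Networks with coefficients in a group

A *norm* on $\mathbb Z^k$ is an even, subadditive function $\psi\ge0$ which vanishes exactly at $0$. Homogeneity is not required. The norm is *finitely generated* if there is a finite set such that every $h\in\mathbb Z^k$ is a sum of elements of that set whose norms add up to $\psi(h)$.

A *network* is a finite family of segments $[A_l,B_l]\subset\mathbb R^d$, possibly overlapping, with multiplicities $\theta_l\in\mathbb Z^k$. Its boundary is $\sum_l\theta_l(\delta_{A_l}-\delta_{B_l})$ and its cost is $\sum_l\psi(\theta_l)|A_l-B_l|$.

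Let $\mathcal P$ be the group of finite integer combinations of Dirac masses with total charge zero. For $\mu=\sum_i e_i\mu^i\in\mathcal P^k$, we denote by $L_\psi(\mu)$ the infimum of the costs of networks with boundary $\mu$.

Write $e_I=\sum_{i\in I}e_i$, so that $\|e_I\|_\alpha=|I|^\alpha$ for $I\neq\emptyset$. By [16, 17], problems (I) and (M) have the same value. It is attained by a finite tree with straight edges, in which an edge used by the sources in $I$ has multiplicity $e_I$. Since every network with boundary $\mu_P$ gives a competitor in (M), it follows that

$$L_\psi(\mu_P)=\inf\mathbb M=\inf I_\alpha\qquad\text{for }k=n-1,\ \psi=\|\cdot\|_\alpha. \tag{2}$$

For a compactly supported distribution $\nu$, set

$$\|\nu\|_*=\sup\{\langle\nu,\zeta\rangle:\zeta\in C^\infty(\mathbb R^d),\ |\nabla\zeta|\le1\}.$$

By the duality lemma of [7, Section IV], every $\nu\in\mathcal P$ can be written as $\sum_l(\delta_{A_l}-\delta_{B_l})$ with $\sum_l|A_l-B_l|=\|\nu\|_*$. Let $\overline{\mathcal P}$ be the set of compactly supported distributions that are $\|\cdot\|_*$-limits of elements of $\mathcal P$.

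**Lemma 6.** *Let $\mu\in\mathcal P^k$, let $\nu_1,\dots,\nu_m\in\overline{\mathcal P}$ and let $h_1,\dots,h_m\in\mathbb Z^k$. Then*

$$L_\psi(\mu)\le\sum_{j=1}^m\psi(h_j)\|\nu_j\|_*+\sum_{i=1}^k\psi(e_i)\Big\|\mu^i-\sum_{j=1}^mh_j^i\nu_j\Big\|_*.$$

*Proof.* The right-hand side is continuous in the $\nu_j$, so we may assume $\nu_j\in\mathcal P$. Connect each $\nu_j$ optimally by segments of multiplicity $h_j$. Connect each remainder $\mu^i-\sum_jh_j^i\nu_j\in\mathcal P$ optimally by segments of multiplicity $e_i$. The resulting network has boundary $\mu$ and the stated cost. ∎

### 2.2. Distributional Jacobian

From now on $p=d-1$ and $N=(\mathbb S^p)^k\times Y$, where $Y$ is a point, $\mathbb S^d$ or $\mathbb R^d$. We regard $N$ as a submanifold of a Euclidean space in the standard way. A map is *admissible* if it belongs to $W^{1,p}_{\rm loc}\cap L^\infty(\mathbb R^d;N)$ and is constant outside some ball.

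Let $\omega$ be the volume form of $\mathbb S^p$, normalized to have integral $1$. For admissible $u$ we set

$$\mathbf S(u)=\mathrm d(u^*\Omega),\qquad\text{where }\ \Omega=\sum_{i=1}^ke_i\,\mathrm{pr}_i^*\omega.$$

When $Y$ is a point and $k=n-1$, the condition $u\in H_1\times\dots\times H_{n-1}$ reads $\mathbf S(u)=\mu_P$. We shall use the following facts.

- **(J1)** If $\gamma$ is an integrable $p$-form on $\mathbb R^d$ with compact support, then $\|\mathrm d\gamma\|_*\le\int|\gamma|$.
- **(J2)** A Sobolev map $v$ into $\mathbb S^p$ satisfies $|v^*\omega|\le c_p|\nabla v|^p$, by the inequality between arithmetic and geometric means.
- **(J3)** If $\eta$ is a smooth $(p-1)$-form on $N$ and $u$ is admissible, then $\mathrm d(u^*\mathrm d\eta)=0$. To see this, extend $\eta$ to the ambient space and mollify $u$.
- **(J4)** If $v\in W^{1,p}_{\rm loc}(\mathbb R^d;\mathbb S^p)$ is constant outside a ball, then $\mathrm d(v^*\omega)\in\overline{\mathcal P}$. Indeed, it is the boundary of almost every level set of $v$, suitably oriented, and these are integer rectifiable currents of finite mass and bounded support [1, Section 3]. Such a current is a limit in mass of integer Lipschitz chains, whose boundaries lie in $\mathcal P$.

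## 3. Metrics adapted to a family of spheres

Throughout this section $p\ge2$.

**Definition 7.** A *system of spheres* is a locally finite family of smooth embeddings $\sigma_j:\mathbb S^p\to N$, with nonzero classes $h_j=\int\sigma_j^*\Omega\in\mathbb Z^k$, whose images $\Sigma_j$ satisfy one of the following conditions:

- they are pairwise disjoint;
- $N=\mathbb S^p\times\mathbb S^p$, they meet transversally, and no point lies on three of them.

We write $\Sigma=\bigcup_j\Sigma_j$. The second alternative is needed for $n=3$, where intersections cannot be avoided.

**Proposition 8.** *Given a system of spheres and a norm $\psi$, there is a smooth Riemannian metric $g$ on $N$ such that:*

*(a) $\sigma_j^*g=\psi(h_j)^{2/p}g_{\mathbb S^p}$ for every $j$, where $g_{\mathbb S^p}$ is the round metric;*

*(b) $\mathbb D_g(u)\ge L_\psi(\mu)$ for every admissible $u$ with $\mathbf S(u)=\mu\in\mathcal P^k$.*

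*If the spheres are disjoint and the $\sigma_j$ are conformal for a metric $g_0$, then $g$ can be chosen conformal to $g_0$.*

*Proof.* Fix a background metric $g_0$, equal to the given one for the last assertion. Let $\mathbf n$ be the north pole of $\mathbb S^p$, and let $\overline B$ be the closed unit ball of $\mathbb R^{p+1}$.

**Step 1: projections onto the spheres.** We construct an open neighbourhood $U$ of $\Sigma$ and smooth maps $F_j:N\to\overline B$ and $\chi_j:N\to[0,1]$ with the following properties.

- **(P1)** $F_j=\mathbf n$ and $\chi_j=0$ outside a compact set $C_j$, and the family $(C_j)$ is locally finite.
- **(P2)** On $U$ we have $|F_j|=1$ and $(1-\chi_j)F_j^*\omega=0$.
- **(P3)** $F_j\circ\sigma_j=\mathrm{id}$, $\chi_j=1$ on $\Sigma_j$, and $\chi_j\,\mathrm dF_j$ vanishes on $T\Sigma_l$ for $l\ne j$.

Suppose first that the spheres are disjoint. Choose a locally finite family of disjoint compact tubular neighbourhoods $C_j$, with $g_0$-nearest point projections $\pi_j$. Let $F_j=\sigma_j^{-1}\circ\pi_j$ on a smaller tube, and interpolate in $\overline B$ to $\mathbf n$ inside $C_j$. Let $\chi_j$ be supported in the interior of the smaller tube and equal to $1$ on an open neighbourhood $U_j$ of $\Sigma_j$. Then $U=\bigcup_jU_j$ has the required properties.

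In the transversal case the family is finite, and we take $C_j=N$. Fix $j$. Near each crossing on $\Sigma_j$, choose coordinates $(x,y)\in\mathbb R^p\times\mathbb R^p$ in which $\Sigma_j=\{y=0\}$ and the other sphere is $\{x=0\}$. Take an auxiliary metric that is Euclidean near these crossings. Let $r$ be the distance from $\Sigma_j$ and $\pi_j$ the nearest point projection for this metric. For small $\delta$, the tube $\{r<5\delta\}$ meets the other spheres only in the discs $\{x=0,\ |y|<5\delta\}$.

Set $F_j=\sigma_j^{-1}\circ\pi_j$ on $\{r<\delta\}$ and $F_j=\mathbf n$ on $\{r>4\delta\}$. On each cylinder $\{|x|<\delta,\ |y|<5\delta\}$, set

$$F_j(x,y)=\begin{cases}\sigma_j^{-1}\big(\tau(|y|)x,\,0\big)&\text{if }|y|\le3\delta,\\ c(|y|)&\text{if }|y|\ge2\delta.\end{cases}$$

Here $\tau$ is a smooth cutoff, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,\infty)$. The smooth path $c$ in $\mathbb S^p$ equals $\sigma_j^{-1}(0,0)$ on $[2\delta,3\delta]$ and $\mathbf n$ on $[4\delta,5\delta]$.

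This defines a smooth $\mathbb S^p$-valued map on a neighbourhood of $\Sigma$. We extend it to $N$ by interpolating with $\mathbf n$, without changing it near $\Sigma$. Take $\chi_j=1$ on $\{r\le2\delta\}$ and $\chi_j=0$ on $\{r\ge3\delta\}$. Near $\Sigma$, the map $F_j$ has rank at most $1<p$ wherever $r>2\delta$, which gives (P2). It is constant on each disc $\{x=0,\ |y|\le3\delta\}$, which gives (P3).

In either case, shrink $U$ so that it deformation retracts onto $\Sigma$. Since $p\ge2$, the spheres $\Sigma_j$ span $H_p(U;\mathbb R)$. By (P2) and (P3), the closed form $\Omega-\sum_jh_jF_j^*\omega$ has integral zero on each of them, so it is exact on $U$. Cutting off a primitive and shrinking $U$ again, we find a smooth $\mathbb R^k$-valued $(p-1)$-form $\eta$ on $N$ such that

$$\Omega=\sum_jh_jF_j^*\omega+\mathrm d\eta\qquad\text{on }U. \tag{3}$$

**Step 2: from a map to a network.** We average over centres of projection, as in [13]. For $z\in\mathbb R^{p+1}$ with $|z|<1/2$, let $R_z:\overline B\setminus\{z\}\to\mathbb S^p$ be the retraction along rays issuing from $z$. Then

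$$|DR_z(w)|\le\frac C{|w-z|},\qquad \sup_{w\in\overline B}\int_{|z|<1/2}\frac{dz}{|w-z|^p}<\infty. \tag{4}$$

Away from the sets $F_j^{-1}(z)$, define

$$\Xi_z=\Omega-\mathrm d\eta-\sum_jh_j(R_z\circ F_j)^*\omega.$$

On $U$ we have $R_z\circ F_j=F_j$, so $\Xi_z=0$ there by (3).

Let $u$ be admissible with $\mathbf S(u)=\mu$. Since $u$ is bounded, only finitely many of the maps $F_j\circ u$ are nonconstant. By (4) and Fubini's theorem, for almost every $z$ the sets $\{F_j\circ u=z\}$ are null and the functions $|\nabla(F_j\circ u)|/|F_j\circ u-z|$ belong to $L^p$. For such $z$, the maps

$$v_j=R_z\circ F_j\circ u$$

belong to $W^{1,p}_{\rm loc}(\mathbb R^d;\mathbb S^p)$ and obey the chain rule. This follows by cutting off $R_z$ near $z$ and using dominated convergence.

By (J4), $\nu_j=\mathrm d(v_j^*\omega)$ lies in $\overline{\mathcal P}$. By (J3), $\mu-\sum_jh_j\nu_j=\mathrm d(u^*\Xi_z)$. Hence Lemma 6 and (J1) give

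$$L_\psi(\mu)\le\int_{\mathbb R^d}\Big(\sum_j\psi(h_j)|v_j^*\omega|+\sum_i\psi(e_i)|u^*\Xi_z^i|\Big)dx.$$

Where $u\in U$, the integrand equals $\sum_j\psi(h_j)|u^*F_j^*\omega|$. Elsewhere, (4) and (P1) show that its average over $z$ is at most $K_0(u)|\nabla u|_{g_0}^p$. Here $K_0$ is a locally bounded function on $N$ that does not depend on $u$ or $\mu$.

Choose a smooth function $K\ge0$ that vanishes exactly on $\Sigma$ and satisfies $c_pK^{p/2}\ge K_0$ outside $U$. Averaging over $z$, we obtain

$$L_\psi(\mu)\le\int_{\{u\in U\}}\sum_j\psi(h_j)|u^*F_j^*\omega|\,dx+c_p\int_{\{u\notin U\}}K(u)^{p/2}|\nabla u|_{g_0}^p\,dx. \tag{5}$$

**Step 3: the metric.** Choose smooth functions $f_m$ with locally finite supports, vanishing on $\Sigma$, whose differentials have common kernel $T\Sigma_j$ at every point of $\Sigma_j$ other than a crossing. Near a crossing one can take the products $x_ay_b$, and elsewhere normal coordinates, multiplied by cutoffs. Set

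$$g=\sum_j\psi(h_j)^{2/p}\chi_j\,|\mathrm dF_j|^2+Kg_0+\sum_m(\mathrm df_m)^2.$$

We check that $g$ is positive definite. Off $\Sigma$ we have $K>0$. At a point of $\Sigma_j$ other than a crossing, a null vector must lie in $T\Sigma_j$, where $\mathrm dF_j$ is injective. At a crossing of $\Sigma_j$ and $\Sigma_l$, the pair $(\mathrm dF_j,\mathrm dF_l)$ is injective on $T\Sigma_j\oplus T\Sigma_l=TN$ by (P3).

Property (a) also follows from (P3). Where $u\in U$, we use (P2), (J2) and $p/2\ge1$ to get

$$\sum_j\psi(h_j)|u^*F_j^*\omega|\le c_p\sum_j\Big(\psi(h_j)^{2/p}\chi_j(u)|\nabla(F_j\circ u)|^2\Big)^{p/2}\le c_p|\nabla u|_g^p.$$

Since $g\ge Kg_0$ everywhere, (5) implies (b).

For the last assertion, let $J_j=|\mathbb S^p|\,|F_j^*\omega|_{g_0}$. This function is smooth and positive near the support of $\chi_j$, where $F_j$ is a submersion onto $\mathbb S^p$. We take instead

$$g=\Big(K+\sum_j\chi_j\,\big(\psi(h_j)J_j\big)^{2/p}\Big)g_0.$$

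Along $\Sigma_j$ the kernel of $\mathrm dF_j$ is the normal space, and $\sigma_j$ is conformal. Hence $\sigma_j^*(J_j^{2/p}g_0)=g_{\mathbb S^p}$, which gives (a). The form $F_j^*\omega$ is decomposable, so $|u^*F_j^*\omega|\le c_pJ_j(u)|\nabla u|_{g_0}^p$ where $u\in U_j$. Again (5) implies (b). ∎

The matching upper bound comes from the dipole construction of [7].

**Lemma 9.** *Let $g$ satisfy (a), and let $q\in N$ and $\varepsilon>0$. Consider a network with boundary $\mu$, cost $\Lambda$ and multiplicities among the $\pm h_j$. There is an admissible map $u$, equal to $q$ outside a ball, with $\mathbf S(u)=\mu$ and $\mathbb D_g(u)\le\Lambda+\varepsilon$.*

*Proof.* Composing $\sigma_j$ with an inverse stereographic projection gives a conformal map $\phi:\mathbb R^p\to N$ with $\int\phi^*\Omega=h_j$ and $c_p\int|\nabla\phi|_g^p=\psi(h_j)$. We can make it constant for $|x|\ge R$, changing the energy by $o(1)$ as $R\to\infty$.

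Let $c:[0,1]\to N$ be a smooth path from this constant to $q$. Redefine $\phi(x)=c\big(\log(|x|/R)/\log R\big)$ for $R\le|x|\le R^2$, and $\phi=q$ beyond. This preserves $\int\phi^*\Omega$ and costs $O((\log R)^{1-p})$, which tends to zero because $p\ge2$. By scaling and translation, we may arrange that $\phi=q$ outside any given ball. A reflection produces the class $-h_j$.

Subdivide the network so that any two segments coincide or meet at most at an endpoint. Write one of them as $[0,b]\times\{0\}\subset\mathbb R\times\mathbb R^p$. For each copy of this segment in the network, place the corresponding map in a small ball, these balls being disjoint and contained in the unit ball of $\mathbb R^p$. Call the resulting map $\phi$, and set

$$u(t,x)=\phi\Big(\frac{x}{\delta\min\{t,b-t\}}\Big)\qquad\text{for }|x|<\delta\min\{t,b-t\}.$$

The energy in this double cone is at most $(1+\delta^2)^{p/2}\,b\,c_p\int|\nabla\phi|_g^p$. By a change of variables, its contribution to $\mathbf S(u)$ is $\big(\int\phi^*\Omega\big)(\delta_{(0,0)}-\delta_{(b,0)})$. For small $\delta$ the cones of distinct segments are disjoint, and we set $u=q$ outside them. ∎

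## 4. Corners and geodesic loops in the planar case

In this section $d=2$ and $k\ge2$. We identify $(\mathbb S^1)^k$ with $\mathbb R^k/\mathbb Z^k$ so that $q=0$, and we lift $g$ to $\mathbb R^k$. We absorb $c_1$ into the metric, so that $\mathbb D_g(u)=\int|\nabla u|_g$. All maps equal $q$ outside a ball.

For $h\in\mathbb Z^k\setminus\{0\}$, let $\ell(h)=\operatorname{dist}_g(0,h)$. Choose minimizing geodesics $\gamma_h:[0,1]\to\mathbb R^k$ from $0$ to $h$, with $\gamma_{-h}(s)=\gamma_h(1-s)-h$. Let $v(h)$ be the unit initial direction of $\gamma_h$. Angles between these vectors are measured with $g(0)$.

The first lemma says that spreading a map inside a sufficiently sharp corner lowers its energy.

**Lemma 10.** *Let $a,b\in\mathbb Z^k\setminus\{0\}$ and $\vartheta=\angle(v(a),v(b))$. Let $0<\varphi<\pi$, $A=(1,0)$ and $B=(\cos\varphi,\sin\varphi)$. If $\vartheta^2+\varphi^2<\pi^2$, there is an admissible $u$ with*

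$$\mathbf S(u)=a(\delta_A-\delta_0)-b(\delta_B-\delta_0),\qquad\mathbb D_g(u)<\ell(a)+\ell(b).$$

*Proof.* Put $\Theta=(\vartheta^2+\varphi^2)^{1/2}<\pi$ and $\lambda=\Theta/\varphi$. Let $V(t)$, $0\le t\le\varphi$, be an arc of unit vectors from $v(a)$ to $v(b)$ with constant speed $\vartheta/\varphi$. Set

$$\rho(t)=\frac{\cos(\Theta/2)}{\cos(\lambda t-\Theta/2)},\qquad\Phi=\rho V.$$

The plane curve $\rho(t)e^{i\lambda t}$ runs along the chord from $1$ to $e^{i\Theta}$. Therefore, with norms taken in $g(0)$,

$$\int_0^\varphi\sqrt{|\Phi|^2+|\Phi'|^2}\,dt=\int_0^\varphi\sqrt{\rho'^2+\lambda^2\rho^2}\,dt=2\sin\frac\Theta2<2.$$

On the sector $C=\{re^{it}:r\ge0,\ 0\le t\le\varphi\}$, let $W=f(r)\Phi(t)$. Here $f$ is continuous, equals $1/r$ on $[2\delta,1/4]$, vanishes outside $[\delta,1/2]$, and is affine on the two remaining intervals. As $\delta\to0$,

$$\int_C|\nabla W|=2\sin\frac\Theta2\,\log\frac1\delta+O(1),\qquad\int_0^1f=\log\frac1\delta+O(1).$$

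Fix $\delta$ such that $\int_C|\nabla W|<2\int_0^1f$.

We define $u$ modulo $\mathbb Z^k$, using two small parameters $\varepsilon$ and $\kappa$. In $C$, let $u=\varepsilon W$. On a thin triangle outside $C$ with base $[0,A]$, let

$$u\big(r,-\kappa s\min\{r,1-r\}\big)=\Gamma_r(s):=\gamma_a(s)+\varepsilon(1-s)f(r)v(a),\qquad 0<r<1,\quad 0\le s\le1.$$

Do the same along $[0,B]$ with $\gamma_b$, and set $u=0$ elsewhere. Then $u$ is locally Lipschitz away from $A$, $B$ and $0$, and its degrees around these points are $a$, $-b$ and $b-a$.

The energy in the first triangle is at most $\int_0^1\operatorname{length}(\Gamma_r)\,dr+O(\kappa)$. The first variation of length gives $\operatorname{length}(\Gamma_r)=\ell(a)-\varepsilon f(r)+O(\varepsilon^2)$. The second triangle is treated in the same way, so

$$\mathbb D_g(u)\le\ell(a)+\ell(b)+\varepsilon\Big(\int_C|\nabla W|-2\int_0^1f\Big)+O(\varepsilon^2)+O(\kappa).$$

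Choose first $\varepsilon$ and then $\kappa$ small enough. ∎

For $k=2$ we also need a topological fact. Its proof is an exchange argument of the kind used in [11].

**Lemma 11.** *Let $k=2$. The geodesics can be chosen so that the six angles between cyclically consecutive vectors of*

$$v(e_1),\quad v(e_1+e_2),\quad v(e_2),\quad v(-e_1),\quad v(-e_1-e_2),\quad v(-e_2)$$

*have sum at most $2\pi$.*

*Proof.* Consider triples of loops at $q$ in the classes $e_1$, $e_2$ and $e_1+e_2$, in general position. This means that they pass through $q$ only at their ends, and that their other multiple points are finitely many transversal double points. Among the triples of total length less than $\ell(e_1)+\ell(e_2)+\ell(e_1+e_2)+\varepsilon$, take one with the fewest double points. We claim that it has none. In the operations below, corners are rounded at an arbitrarily small cost in length.

Suppose that one of the loops, of class $a$, crosses itself. Resolve all its self-crossings according to the orientation. We obtain disjoint simple closed curves of total class $a$. Disjoint essential simple curves on a torus are parallel, and $a$ is primitive. So every component has class $0$ or $\pm a$, and at least one is essential.

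As long as the component through $q$ has class $0$, merge it with an adjacent component by switching the resolution at a former crossing. Such a component exists because the original loop is connected. This process ends with a simple loop through $q$ of class $\pm a$. Orient it suitably and discard the other components. The new triple has fewer double points, a contradiction.

Thus the three loops are simple arcs in the torus punctured at $q$. Such an arc is determined up to isotopy by its nonzero homology class, and the straight representatives of our three classes are disjoint. If two of the arcs cross, the bigon criterion [10, §1.2.7] gives a bigon, or a half-bigon with a vertex at $q$. Exchanging its sides preserves the classes and the total length, and removes at least one double point. This proves the claim.

Cutting along the first two loops now gives a square, in which the third loop is a diagonal. The six ends at $q$ therefore occur in the stated cyclic order. So do their first exit points from a fixed small geodesic disc of radius $r$ about $q$. As $\varepsilon\to0$, the lifted loops subconverge uniformly to minimizing geodesics, and the exit points converge to the points $\exp_q(rv(h))$. The limiting directions are in the same cyclic order, with coincidences allowed, and the lemma follows. ∎

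## 5. Proof of the main results

### Proof of Theorem 1

For $n=2$ the round metric works, by [7]. Let $k=n-1\ge2$ and $\psi=\|\cdot\|_\alpha$.

**Step 1: existence for $d\ge3$.** We need a system of spheres whose classes are the vectors $e_I$, for $\emptyset\ne I\subset\{1,\dots,k\}$.

If $k=2$, take $y\mapsto(y,b)$, $y\mapsto(a,y)$ and $y\mapsto(y,y)$, where $a\ne b$. These spheres meet transversally at the three distinct points $(a,b)$, $(a,a)$ and $(b,b)$.

If $k\ge3$, start from the embedding whose $i$-th component is $y$ for $i\in I$ and $\mathbf n$ otherwise. Move each of these embeddings by a generic element of $SO(d)^k$. This group acts transitively on $N$, and $2p<kp$, so the images become pairwise disjoint. The embeddings are homothetic for the product metric.

Let $g$ be given by Proposition 8, conformal to the product metric if $k\ge3$. Property (b) and (2) give $\inf\mathbb D_g\ge\inf I_\alpha$. Lemma 9, applied to an optimal tree, gives the reverse inequality.

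In the remaining steps $d=2$, and we use the notation of Section 4. We assume that $g$ satisfies (1) and derive a contradiction.

**Step 2: the lengths of the loops.** Let $\xi_1,\dots,\xi_k\in\mathbb R^2$ satisfy

$$\Big|\sum_{i\in I}\xi_i\Big|\le|I|^\alpha\quad\text{for all }I\ne\emptyset. \tag{6}$$

We claim that, even if some of the points $P_i$ coincide,

$$\mathbb D_g(u)\ge\sum_{i=1}^k\xi_i\cdot(P_i-P_n)\qquad\text{whenever }\mathbf S(u)=\pm\mu_P. \tag{7}$$

For distinct points, write each $P_i-P_n$ as a sum of edge vectors of an optimal tree. Then (6) shows that the right-hand side of (7) is at most $\inf I_\alpha$, so (1) gives (7) with the plus sign.

If some points coincide, separate them by adding to $u$, modulo $\mathbb Z^k$, a map $u'$ made of short dipoles. Both $\int|\nabla u'|$ and the measure of $\{u'\ne0\}$ can be made arbitrarily small. Then $\mathbb D_g(u+u')\to\mathbb D_g(u)$, and (7) passes to the limit. The minus sign follows by composing $u$ with a reflection of the plane and reflecting the $\xi_i$.

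Next we show that

$$\ell(e_I)=|I|^\alpha. \tag{8}$$

A thin dipole along $[0,A]$, with $A=(1,0)$ and profile $\gamma_{e_I}$, has energy arbitrarily close to $\ell(e_I)$. Apply (7) with $\xi_i=|I|^{\alpha-1}A$ for $i\in I$ and $\xi_i=0$ otherwise. This gives $\ell(e_I)\ge|I|^\alpha$.

Conversely, take distinct points, with $P_i$ within $\varepsilon$ of $A$ for $i\in I$ and all the others within $\varepsilon$ of $0$. Let $\mathbf S(u)=\mu_P$. Testing this equation with functions of $x_1$ shows that, for almost every $x_1\in(\varepsilon,1-\varepsilon)$, the slice $u(x_1,\cdot)$ is a loop at $q$ of class $\pm e_I$. Hence

$$(1-2\varepsilon)\,\ell(e_I)\le\inf\mathbb D_g=\inf I_\alpha\le|I|^\alpha+C\varepsilon,$$

and (8) follows. In particular,

$$v(e_1)\ne v(e_2), \tag{9}$$

because geodesics from $0$ with the same direction and the same length have the same endpoint.

**Step 3: the angles between the loops.** Put $G(\varphi)=\sqrt{\pi^2-\varphi^2}$. Define $\beta\in[0,\pi/3]$ and $\beta'\in[0,2\pi/3]$ by

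$$\cos\beta=2^{\alpha-1},\qquad\cos\beta'=\frac{9^\alpha-4^\alpha-1}{2^{\alpha+1}}.$$

The last quotient lies in $[-1/2,1]$ because $2^\alpha\le3^\alpha\le2^\alpha+1$. We claim that, for distinct indices $i,j,l$,

$$\angle\big(v(e_i),v(-e_j)\big)\ge G(2\beta), \tag{10}$$

$$\angle\big(v(\pm e_i),v(\pm(e_i+e_j))\big)\ge G(\pi-\beta), \tag{11}$$

$$\angle\big(v(e_i+e_j),v(-e_l)\big)\ge G(\beta'), \tag{12}$$

where the two signs in (11) agree.

Take $A$, $B$ and $\varphi$ as in Lemma 10, and use the following data. The vectors $\xi$ that are not listed are zero.

| | $a,\ b$ | Points | Vectors | (6) holds if |
|---|---|---|---|---|
| (10) | $e_i,\ -e_j$ | $P_i=A$, $P_j=B$, others at $0$ | $\xi_i=A$, $\xi_j=B$ | $\varphi\ge2\beta$ |
| (11) | $\pm e_i,\ \pm(e_i+e_j)$ | $P_i=A$, $P_j=0$, others at $B$ | $\xi_i=A$, $\xi_j=-A-2^\alpha B$ | $\varphi\ge\pi-\beta$ |
| (12) | $e_i+e_j,\ -e_l$ | $P_i=P_j=A$, $P_l=B$, others at $0$ | $\xi_i=\xi_j=2^{\alpha-1}A$, $\xi_l=B$ | $\varphi\ge\beta'$ |

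The last column follows from the law of cosines. In the third row one also uses

$$|\xi_i+\xi_l|\le\tfrac12\big(|\xi_i+\xi_j+\xi_l|+|\xi_l|\big)\le\tfrac12(3^\alpha+1)\le2^\alpha.$$

In each row, $a(\delta_A-\delta_0)-b(\delta_B-\delta_0)=\pm\mu_P$, and the right-hand side of (7) equals $\ell(a)+\ell(b)$ by (8). Lemma 10 therefore forces $\angle(v(a),v(b))\ge G(\varphi)$ for every $\varphi\in(0,\pi)$ allowed by the last column. Letting $\varphi$ decrease to the threshold proves the claim. When $\beta=0$, inequality (11) is trivial.

**Step 4: the case $k=2$.** Lemma 11, (10) and (11) give

$$4G(\pi-\beta)+2G(2\beta)\le2\pi.$$

If $\alpha<1$, then $\beta>0$. Since $G(\varphi)>\pi-\varphi$ on $(0,\pi)$, the left-hand side exceeds $4\beta+2(\pi-2\beta)=2\pi$, a contradiction. If $\alpha=1$, two of the six angles equal $\pi$ by (10), so the other four vanish. Then $v(e_1)=v(e_2)$, contradicting (9).

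**Step 5: the case $k\ge3$.** If $\alpha=1$, then (10) gives $v(e_1)=-v(-e_3)=v(e_2)$, contradicting (9).

Let $\alpha<1$. The pairwise angles of three unit vectors have sum at most $2\pi$. Applying this to $v(e_1)$, $v(e_1+e_2)$ and $v(-e_3)$, we get

$$G(2\beta)+G(\pi-\beta)+G(\beta')\le2\pi. \tag{13}$$

We check that $\beta'\le4\beta$. This is clear if $\beta\ge\pi/6$. Otherwise $x=2^\alpha$ lies in $[\sqrt3,2]$. Convexity of $x\mapsto x^{\log_29}$ gives $9^\alpha\ge9-15(2-x)$, and we also have $(x+1)^2\le9-5(2-x)$. Hence

$$\sin^2\frac{\beta'}2=\frac{(x+1)^2-9^\alpha}{4x}\le\frac{10(2-x)}{4x}\le\frac{x^2(2+x)(2-x)}4=\sin^22\beta,$$

as required.

The left-hand side of (13) is thus at least

$$H(\beta)=G(2\beta)+G(\pi-\beta)+G\big(\min\{4\beta,2\pi/3\}\big).$$

The function $H$ is concave on each of the intervals $[0,\pi/6]$ and $[\pi/6,\pi/3]$, and

$$H(0)=2\pi,\qquad H\Big(\frac\pi6\Big)=\frac{4\sqrt2+\sqrt{11}+2\sqrt5}{6}\,\pi>2\pi,\qquad H\Big(\frac\pi3\Big)=\sqrt5\,\pi>2\pi.$$

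So $H>2\pi$ on $(0,\pi/3]$, which contradicts (13). ∎

### Proof of Corollary 2

Let $\Lambda=\inf\mathbb M$, and let $\mathsf e$ be a weak-$*$ limit of a subsequence of the energy measures. Fix $\zeta\in C_c(\mathbb R^d)$ and set $w=1+t\zeta$, with $t>0$ small.

The duality lemma of [7] holds for any distance, in particular for the one with length element $w\,ds$. Thus Lemma 6 and (J1) remain valid if we weight lengths and integrals by $w$, and define $\|\cdot\|_*$ using test functions whose gradient is bounded by $w$. The other estimates in the proof of Proposition 8 are pointwise. Consequently $c_p\int w|\nabla u_m|_g^p$ is at least the infimum of the weighted costs of networks with boundary $\mu_P$.

Letting $m\to\infty$, we find polyhedral currents $T_t$ with boundary $\mu_P$ such that

$$\mathbb M(T_t)+t\int\zeta\,d\|T_t\|\le\Lambda+t\int\zeta\,d\mathsf e+t^2.$$

Since $\mathbb M(T_t)\ge\Lambda$, it follows that $\int\zeta\,d\|T_t\|\le\int\zeta\,d\mathsf e+t$, and that $\mathbb M(T_t)\to\Lambda$ as $t\to0$. By compactness of integral currents and uniqueness of the minimizer, $T_t\to T$. Lower semicontinuity of the mass on open sets and convergence of the total masses give $\|T_t\|\to\|T\|$ weakly-$*$. Hence $\int\zeta\,d\|T\|\le\int\zeta\,d\mathsf e$. Replacing $\zeta$ by $-\zeta$ shows that $\mathsf e=\|T\|$. ∎

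### Proof of Theorem 3

Enumerate the nonzero elements of $\mathbb Z^k$ as $h_1,h_2,\dots$. Choose smooth maps $\phi_j:\mathbb S^p\to(\mathbb S^p)^k$ whose vectors of degrees are $h_j$. The embeddings

$$\sigma_j(y)=(\phi_j(y),\,jy)\in(\mathbb S^p)^k\times\mathbb R^d$$

form a disjoint, locally finite system of spheres. Proposition 8 gives the lower bound, and Lemma 9 gives the upper bound.

The function $K$ in the construction may be increased freely away from $\Sigma$. Take it so large that each shell $(\mathbb S^p)^k\times\{j+\frac13\le|z|\le j+\frac23\}$ has $g$-width at least $1$. Then $g$ is complete.

If $\psi$ is finitely generated, we use only the spheres corresponding to the generators, and regard $\mathbb R^d$ as a subset of $\mathbb S^d$. Any segment of a network can be replaced by copies carrying generators, with the same total cost. So Lemma 9 still gives the upper bound.

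Finally, let $d=3$ and let $g_0$ be any metric on $N$. By the uniformization theorem, each $\sigma_j$ becomes conformal for $g_0$ after an orientation preserving reparametrization of $\mathbb S^2$. The last assertion of Proposition 8 then applies. ∎

## References

1. G. Alberti, S. Baldo, G. Orlandi, *Functions with prescribed singularities*, J. Eur. Math. Soc. 5 (2003), 275–311.
2. F. Almgren, W. Browder, E. H. Lieb, *Co-area, liquid crystals, and minimal surfaces*, Lecture Notes in Math. 1306, Springer, 1988, 1–22.
3. I. Babenko, F. Balacheff, *Sur la forme de la boule unité de la norme stable unidimensionnelle*, Manuscripta Math. 119 (2006), 347–358.
4. S. Baldo, V. P. C. Le, A. Massaccesi, G. Orlandi, *Energy minimizing maps with prescribed singularities and Gilbert-Steiner optimal networks*, Math. Eng. 5 (2023), arXiv:2112.12511.
5. F. Bethuel, *A counterexample to the weak density of smooth maps between manifolds in Sobolev spaces*, Invent. Math. 219 (2020), 507–651.
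6. M. Bonafini, É. Oudet, *A convex approach to the Gilbert-Steiner problem*, arXiv:1810.05417.
7. H. Brezis, J.-M. Coron, E. H. Lieb, *Harmonic maps with defects*, Comm. Math. Phys. 107 (1986), 649–705.
8. G. Canevari, V. P. C. Le, *Energy-minimizing torus-valued maps with prescribed singularities, Plateau's problem, and BV-lifting*, arXiv:2304.11349.
9. G. Canevari, G. Orlandi, *Topological point singularities of manifold-valued maps and approximability by smooth maps*, arXiv:2605.28622.
10. B. Farb, D. Margalit, *A Primer on Mapping Class Groups*, Princeton University Press, 2012.
11. M. Freedman, J. Hass, P. Scott, *Closed geodesics on surfaces*, Bull. London Math. Soc. 14 (1982), 385–391.
12. M. Giaquinta, G. Modica, D. Mucci, *The relaxed Dirichlet energy of manifold constrained mappings*, Adv. Calc. Var. 1 (2008), 1–51.
13. R. Hardt, F.-H. Lin, *Mappings minimizing the $L^p$ norm of the gradient*, Comm. Pure Appl. Math. 40 (1987), 555–588.
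14. R. Hardt, T. Rivière, *Connecting rational homotopy type singularities*, Acta Math. 200 (2008), 15–83.
15. G. A. Hedlund, *Geodesics on a two-dimensional Riemannian manifold with periodic coefficients*, Ann. of Math. 33 (1932), 719–739.
16. A. Marchese, A. Massaccesi, *An optimal irrigation network with infinitely many branching points*, ESAIM Control Optim. Calc. Var. 22 (2016), 543–561.
17. A. Marchese, A. Massaccesi, *The Steiner tree problem revisited through rectifiable $G$-currents*, Adv. Calc. Var. 9 (2016), 19–39.
18. Y. Zhang, *How to construct metrics to control distributions of homologically mass-minimizing currents*, arXiv:1501.01836.
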